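\documentclass[12pt]{amsart}
\usepackage{geometry,enumitem,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tw}{Tw}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title[Twist and fragmentation of barycenters]{Twist and fragmentation of layerwise-Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the number of connected components of the layerwise-Wasserstein barycenter of two skeletal root measures. For polygonal roots in $\R^3$ with $N$ segments, we show that the worst case is $2^{\Theta(N)}$, and that it occurs for the length measures of two nearly identical trees. We then relate fragmentation to the way limbs wind around each other. If the roots have opposite handedness and the masses of their limbs have a small common denominator, the number of components is controlled by the difference of their twists, and is polynomial for polygonal roots. Neither hypothesis can be dropped.
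\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask into how many pieces the average of two root systems can break. The average is the layerwise-Wasserstein barycenter of Kim, Pass and Schneider \cite{KPS}, obtained by matching the depths of the roots monotonically and taking a Wasserstein barycenter in each horizontal layer. They show that a barycenter of skeletal roots again lies on finitely many curves, and that it can be chosen with total length controlled by the lengths of the samples. They also point out that its support may be disconnected. Since the barycenter is meant to be treated as a root, with topological phenotypes of its own, it is natural to ask whether the number of components can be controlled as the length is.

Components are created when the optimal plan between two layers changes with depth: some limbs of the barycenter stop, and others start elsewhere. For roots in $\R^2$, limbs cannot pass each other, and two polygonal roots with $N$ segments give $O(N^2)$ components. In $\R^3$ the situation is very different. We construct two trees with $N$ segments, each carrying its normalized length measure, all of whose barycenters have at least $2^{cN}$ components. We also prove an upper bound $2^{CN}$ in every dimension; see Theorem~\ref{thm:exp}. In terms of classical optimal transport, the optimal plan between two planar measures with $N$ atoms can change exponentially often while a single atom moves along a line segment. When all limbs have the same mass, there can still be $N^{c\log N}$ components; see Theorem~\ref{thm:equal}.

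Our positive result involves handedness. Call a root right-handed if every two limbs turn counterclockwise around each other as the depth increases, and left-handed if they turn clockwise; pairs that do not turn are allowed in both cases. The twist of a root is the average number of turns made by a pair of limbs. If one root is left-handed, the other is right-handed, and the masses in each layer have a common denominator at most $M$, we show that each unit of relative twist creates at most $2M^2$ components; see Theorem~\ref{thm:twist}. This coefficient is sharp. For polygonal roots the total is at most $12NM^2$. The exponential example has opposite handedness and the equal mass example has a small denominator, so both hypotheses are needed. Conversely, for equal masses, relative twist forces a unique barycenter to break; see Proposition~\ref{prop:lower}.

It is worth comparing these results with earlier work on parametric optimization. Exponentially many breakpoints in minimum cost flow problems go back to Zadeh \cite{Zadeh}, and we use a network of Disser and Skutella \cite{DS}. Superpolynomially many parametric shortest paths were found by Carstensen \cite{Car}, and in planar graphs by Gajjar and Radhakrishnan \cite{GR}. In those works the costs and capacities of the arcs can be chosen freely. Here the costs must be squared distances in the plane, and in Theorem~\ref{thm:exp} the masses must be lengths. We show that every planar network can nevertheless be realized by two roots, using circle packings and the link between least squares assignments and power diagrams \cite{AHA}. The upper bound $2^{CN}$ adapts a divide and conquer argument used for the Birkhoff polytope in \cite{HY}.

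The closest predecessors of Theorem~\ref{thm:twist} concern rigid motions. Rote \cite{Rote} bounded the number of optimal partial matchings under translation along a line. Recently, Bhattacharjee, Campbell and Shome \cite{BCS} proved that when one of two planar $n$-point sets is rotated, some $n(n-1)$ permutations contain an optimal matching for every angle. Theorem~\ref{thm:twist} extends this type of bound from rigid rotations to configurations which both deform, subject only to a sign condition on each pair of points. Averaging the winding of pairs of points is a classical idea in surface dynamics \cite{GG}.

The paper is organized as follows. Section~\ref{sec:limbs} describes the components of a barycenter in terms of optimal plans. Section~\ref{sec:worst} treats the worst case, and Section~\ref{sec:twist} is devoted to twist.

\section{Components of layerwise-Wasserstein barycenters}\label{sec:limbs}

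We write points of $\R^d\times\R_{\ge0}$ as $(x,h)$, where $h$ is the depth. Given a compactly supported probability measure $\mu$, let $\mu^V$ be its vertical marginal, assumed atomless, and let $F_\mu$ be the distribution function of $\mu^V$. The \emph{layers} of $\mu$ are defined by $(id\times F_\mu)_\#\mu=\tilde\mu_l\,dl$, and we call $l\in[0,1]$ the \emph{level}. The layerwise-Wasserstein distance of \cite{KPS} is
\[
d_{LW}^2(\mu,\nu)=W_2^2(\mu^V,\nu^V)+\int_0^1W_2^2(\tilde\mu_l,\tilde\nu_l)\,dl .
\]
Fix $\lambda\in(0,1)$. A \emph{barycenter} of $\mu$ and $\nu$ is a minimizer of $(1-\lambda)d_{LW}^2(\cdot,\mu)+\lambda d_{LW}^2(\cdot,\nu)$.

A \emph{strong skeletal root} is a finite union of \emph{limbs}, which are graphs of Lipschitz functions from intervals of depths to $\R^d$. The first limb starts at depth $0$, each other limb starts at an interior point of an earlier one, and two limbs can meet only at the starting point of one of them.

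\begin{definition}
A \emph{regular root} is a probability measure whose support is a strong skeletal root, and whose limbs are cut into finitely many \emph{segments}, on each of which the limb is $C^1$ and its mass per unit depth is a positive constant. It is \emph{polygonal} if the segments are straight. For regular roots $\mu$ and $\nu$, let $\kappa(\mu,\nu)$ be the least number of connected components of the support of a barycenter.
\end{definition}

Thus a lower bound on $\kappa$ applies to every barycenter, and an upper bound produces one good barycenter.

The levels of the endpoints of the segments of $\mu$ and $\nu$ cut $[0,1]$ into open intervals, which we call \emph{slabs}. If each root has at most $N$ segments, there are at most $4N$ slabs. On a slab,
\[
\tilde\mu_l=\sum_i a_i\delta_{x_i(l)},\qquad \tilde\nu_l=\sum_j b_j\delta_{y_j(l)},
\]
where the masses are constant, the $x_i(l)$ are distinct, and so are the $y_j(l)$. These curves are $C^1$, and they are affine for polygonal roots. A \emph{plan} is a nonnegative matrix $\gamma$ with marginals $(a_i)$ and $(b_j)$. It is \emph{optimal at level $l$} if it minimizes $\sum\gamma(i,j)|x_i(l)-y_j(l)|^2$, or equivalently maximizes $\sum\gamma(i,j)\langle x_i(l),y_j(l)\rangle$. Dilating either layer does not change the optimal plans. We will use two other standard facts \cite{Villani}. A plan supported in the support of an optimal plan is optimal, and any two pairs $(i,j)$, $(i',j')$ in the support of an optimal plan satisfy
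\begin{equation}\label{eqn:mono}
\langle x_i-x_{i'},\,y_j-y_{j'}\rangle\ge0 .
\end{equation}

By \cite[Proposition 2.5]{KPS} and the description of Wasserstein barycenters of two measures \cite{AC}, the barycenters of $\mu$ and $\nu$ are the measures with vertical quantile function $(1-\lambda)F_\mu^{-1}+\lambda F_\nu^{-1}$ and layers
\[
\sum_{i,j}\gamma_l(i,j)\,\delta_{z_{ij}(l)},\qquad z_{ij}=(1-\lambda)x_i+\lambda y_j ,
\]
where $\gamma_l$ is a measurable choice of optimal plans. The quantile function is a homeomorphism onto its image, so we may count components in the coordinates $(x,l)$.

If $\gamma_l$ is a step function on each slab, the support is a finite union of closed \emph{arcs}, one for each pair $(i,j)$ and each maximal interval on which $\gamma_l(i,j)>0$. The number of arcs is then an upper bound for $\kappa$. For lower bounds we need to know that different arcs do not touch. Fix a barycenter and a slab. Let $E_{ij}$ be the support, in the slab, of the measure $\gamma_l(i,j)\,dl$, and put $\Sigma_l=\{(i,j):l\in E_{ij}\}$.

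\begin{lemma}\label{lem:arcs}
For each $l$ in the slab, $\Sigma_l$ contains the support of a plan optimal at level $l$, and is contained in the support of such a plan. For each compact connected component $I$ of a set $E_{ij}$, the set $\{(z_{ij}(l),l):l\in I\}$ is a connected component of the support of the barycenter, and these components are distinct.
\end{lemma}

\begin{proof}
Since the $E_{ij}$ are closed in the slab, $\Sigma_{l'}\subset\Sigma_l$ for $l'$ near $l$. For almost every $l'$, the plan $\gamma_{l'}$ is supported in $\Sigma_{l'}$. A limit of such plans as $l'\to l$ is optimal at $l$ and supported in $\Sigma_l$.

If $(i,j)\in\Sigma_l$, then at levels arbitrarily close to $l$ some optimal plan charges $(i,j)$, and hence so does some optimal vertex of the polytope of plans. There are finitely many vertices, so one of them charges $(i,j)$ and is optimal at $l$. Averaging these vertices over $(i,j)\in\Sigma_l$ proves the first assertion.

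By \eqref{eqn:mono}, distinct pairs in $\Sigma_l$ satisfy
\[
|z_{ij}-z_{i'j'}|^2\ge(1-\lambda)^2|x_i-x_{i'}|^2+\lambda^2|y_j-y_{j'}|^2>0 .
\]
So the part of the support over the slab is the disjoint union of the relatively closed sets $K_{ij}=\{(z_{ij}(l),l):l\in E_{ij}\}$. A compact component $I$ of $E_{ij}$ lies between two levels of the slab that are not in $E_{ij}$. The part of $K_{ij}$ between these levels is open and closed in the whole support, and the second assertion follows.
\end{proof}

\begin{corollary}\label{cor:criterion}
Suppose that both roots have at most $n$ limbs in a slab containing levels $l_0<\dots<l_r$, and that no plan is optimal at two of these levels. Then $\kappa(\mu,\nu)\ge r-n^2$.
\end{corollary}

\begin{proof}
If $\Sigma_{l_{q-1}}\subset\Sigma_{l_q}$, Lemma~\ref{lem:arcs} gives a plan optimal at both levels. Hence, for each $q$, a component of some $E_{ij}$ has its largest point in $[l_{q-1},l_q)$. These $r$ components are distinct, and at most one for each pair $(i,j)$ fails to be compact.
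\end{proof}

\begin{remark}
When $d=1$, the order of the limbs is constant on each slab, and so is the monotone plan, which charges fewer than $2N$ pairs. Hence $\kappa\le8N^2$ for regular roots with at most $N$ segments.
\end{remark}

When $d=2$, we identify the horizontal plane with $\mathbb C$ and write $u\wedge v=\operatorname{Im}(\bar uv)$.

\begin{definition}
The angular velocity of two limbs of $\mu$ on a slab is
\[
\omega_{ii'}=\operatorname{Im}\frac{\dot x_i-\dot x_{i'}}{x_i-x_{i'}},
\]
where the dot denotes $d/dl$. The root is \emph{right-handed} if all $\omega_{ii'}\ge0$ on all slabs, and \emph{left-handed} if all $\omega_{ii'}\le0$. Its \emph{twist} over a set $J$ of levels is
\[
\Tw_J(\mu)=\frac1{2\pi}\int_J\sum_{i\ne i'}a_ia_{i'}\,\omega_{ii'}\,dl ,
\]
and $\Tw=\Tw_{[0,1]}$.
\end{definition}

\section{The number of components in the worst case}\label{sec:worst}

\begin{theorem}\label{thm:exp}
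\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $C$ such that, for every $d$, polygonal roots with at most $N$ segments satisfy $\kappa(\mu,\nu)\le2^{CN}$.
\item For every $n\ge1$ there are two strong skeletal roots in $\R^3$, each made of at most $6n+6$ straight segments, whose normalized length measures satisfy
\[
\kappa(\mu,\nu)\ge2^n-(6n+4)^2 .
\]
Moreover, $\mu$ is left-handed and $\nu$ is right-handed.
\end{enumerate}
\end{theorem}

In this example the masses of corresponding limbs differ by tiny amounts. The next result shows that removing all differences of mass does not restore a polynomial bound.

\begin{theorem}\label{thm:equal}
There is $c>0$ such that, for all large $N$, there are polygonal roots in $\R^3$ with at most $N$ segments, all having the same mass per unit depth, for which $\kappa(\mu,\nu)\ge N^{c\log N}$.
\end{theorem}

\subsection{Realizing planar networks by roots}

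The key tool for both lower bounds is a construction which turns a parametric flow problem into a pair of roots.

A \emph{planar network} is a directed graph $(V,E)$, with $|V|\ge3$, whose underlying graph is simple and planar, together with capacities $u_e>0$, net outflows $\beta_v$, and costs $c_e(t)$ that are affine in $t\in\R$. A \emph{flow} is a vector $f$ with $0\le f_e\le u_e$ and net outflow $\beta_v$ at each vertex $v$. We assume that a flow exists. The \emph{value} $\min_f\sum_ec_e(t)f_e$ is a concave, piecewise affine function of $t$.

\begin{proposition}\label{prop:realize}
Suppose that the value of a planar network has $r+1$ affine pieces.
\begin{enumerate}[label=(\alph*)]
\item If only one cost depends on $t$, there are two strong skeletal roots in $\R^3$, with at most $|V|+|E|+2$ straight segments each, whose normalized length measures satisfy $\kappa(\mu,\nu)\ge r-(|V|+|E|)^2$. Here $\mu$ is left-handed and $\nu$ is right-handed.
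\item If all $u_e=1$ and all $\beta_v$ are integers, there are two polygonal roots in $\R^3$, with at most $2|E|+1$ segments each, all of the same mass per unit depth, for which $\kappa(\mu,\nu)\ge r-|E|^2$.
\end{enumerate}
\end{proposition}

We use the following form of Koebe's circle packing theorem \cite{Stephenson}. The vertices of a planar triangulation can be represented by closed discs with disjoint interiors, adjacent vertices corresponding to tangent discs. Given a face, the discs can be chosen so that its three discs enclose all the others in the bounded gap between them.

We also use an elementary fact about linear programs.
\begin{itemize}
\item[\bf LP] Let $Q\subset\R_{\ge0}^m$ be a nonempty polyhedron, and let $C^0$ be a linear cost which is positive on its extreme rays, if there are any. If $C^\eps=C^0+\eps C^1+O(\eps^2)$, then for small $\eps>0$ every minimizer of $C^\eps$ on $Q$ minimizes $C^1$ among the minimizers of $C^0$.
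\end{itemize}
Indeed, for small $\eps$ the minimizers of $C^\eps$ are the convex combinations of its minimizing vertices, and it suffices to compare the finitely many vertices.

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
Choose a parameter in the interior of each affine piece. After an affine change of $t$, these are $2>t_0>\dots>t_r>1$. The cost of a flow that is optimal at $t_q$ is an affine function of $t$ which coincides with the $q$th piece. Hence no flow is optimal at two of the $t_q$.

\emph{Step 1: flows as allocations.} Put $m_v=\sum_{e\text{ leaving }v}u_e-\beta_v$. Given a flow $f$, let each arc $e$ give mass $f_e$ to its head and $u_e-f_e$ to its tail. Then $v$ receives $m_v$ in total. This identifies flows with \emph{allocations}, that is, ways of dividing each $u_e$ between the two ends of $e$ so that each $v$ receives $m_v$. In particular, $m_v\ge0$ and $\sum m_v=\sum u_e$.

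\emph{Step 2: a planar configuration.} Extend the graph to a triangulation and take a circle packing. In case (a), choose as enclosing face one containing the arc $e_*$ whose cost depends on $t$. Let $p_v$ and $r_v$ be the center and radius of the disc of $v$, and let $p_e$ be the tangency point corresponding to $e\in E$. We obtain distinct points $p_\alpha$, indexed by $\alpha\in V\sqcup E$, and after a translation none of them is $0$. Put $\phi_v=r_v^2$ and $\phi_e=0$. For $\alpha\ne\alpha'$,
\begin{equation}\label{eqn:potential}
|p_\alpha-p_{\alpha'}|^2\ge\phi_{\alpha'}-\phi_\alpha ,
\end{equation}
with equality if and only if $\alpha$ is an arc and $\alpha'$ is one of its ends. To see this, note that a tangency point lies on its own two circles and outside every other disc. This settles the case $\alpha\in E$, $\alpha'\in V$. If both indices are in $V$, the left side is at least $(r_\alpha+r_{\alpha'})^2$. If $\alpha'\in E$, the right side is nonpositive.

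For an arc $e$ from $v$ to $v'$, define vectors $\xi_e,\eta_e$ by
\[
\xi_e+t\eta_e=c_e(t)\,\frac{p_v-p_{v'}}{2|p_v-p_{v'}|^2},
\]
and put $\xi_v=\eta_v=0$ for $v\in V$. For small $\eps>0$, let $p_\alpha^\eps=p_\alpha+\eps\xi_\alpha$ and $X_\alpha(t)=p_\alpha^\eps+\eps t\eta_\alpha$. Moving the masses of the allocation associated with $f$ from the points $X_e(t)$ to the points $p_v$ has quadratic cost
\begin{equation}\label{eqn:firstorder}
\mathrm{const}+\eps\sum_ec_e(t)f_e+O(\eps^2),
\end{equation}
where the constant does not depend on $f$. This follows from
\[
|X_e-p_{v'}|^2-|X_e-p_v|^2=r_{v'}^2-r_v^2+\eps c_e(t),
\]
since the terms $r_v^2$ contribute $\sum m_vr_v^2$ for every allocation.

\emph{Step 3: the skeletons.} Both roots have a vertical stem over depths $[0,1]$, from whose tip the limbs spread over depths $1+s$, $s\in[0,1]$. We regard the stem and one of these limbs as the first limb. The limbs of $\mu$ are
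\[
x_\alpha(s)=\begin{cases}sX_\alpha(2),&0\le s\le\frac12,\\[2pt]
sX_\alpha(1/s)=sp^\eps_\alpha+\eps\eta_\alpha,&\frac12\le s\le1,\end{cases}
\]
where $\alpha$ ranges over $V\sqcup E$ in case (a) and over $E$ in case (b). Each limb has two segments, or one if $\eta_\alpha=0$. For small $\eps$, they are disjoint when $s>0$. The limbs of $\nu$ will be distinct rays $s\mapsto sq$. Up to dilation, the layer of $\mu$ at $s=1/t_q$ is located at the points $X_\alpha(t_q)$, and every layer of $\nu$ below the stem is located at the slopes $q$.

\emph{Step 4: proof of (b).} For each $v$, give $\nu$ exactly $m_v$ rays, with distinct slopes $p_v+O(\eps^2)$. Give all segments of both roots the same mass per unit depth. Both roots have $|E|$ limbs, so $F_\mu=F_\nu$. At $\eps=0$, \eqref{eqn:potential} shows that a plan is optimal exactly when it sends each $e$ only to rays belonging to the ends of $e$. Such a plan induces an allocation, and every allocation arises in this way. By \eqref{eqn:firstorder} and {\bf LP}, for small $\eps$ every optimal plan at $s=1/t_q$ induces a flow optimal at $t_q$. Corollary~\ref{cor:criterion} applies.

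\emph{Step 5: proof of (a).} On $\frac12<s<1$, the limb $x_\alpha$ has length $w_\alpha=\sqrt{1+|p_\alpha^\eps|^2}$ per unit depth. Put $D_e=u_e$ and $D_v=-m_v$, so that $\sum D_\alpha=0$. Give $\nu$ one ray for each $\alpha\in V\sqcup E$, whose slope $q_\alpha$ is the positive multiple of $p_\alpha^\eps$ with
\[
\sqrt{1+|q_\alpha|^2}=w_\alpha-\eps^2D_\alpha .
\]
As $p_\alpha\neq0$, this is possible for small $\eps$, and $q_\alpha=p_\alpha^\eps+O(\eps^2)$. The two skeletons converge to the same tree as $\eps\to0$, and so do their length measures. Hence the levels at which $\frac12<s<1$ in $\mu$ lie below the stem of $\nu$, and form a slab. Up to a common factor, the masses on this slab are $w_\alpha$ and $w_\alpha-\eps^2D_\alpha$.

Write the off-diagonal entries of a plan as $\eps^2g_{\alpha\alpha'}$. Plans then correspond to the arrays $g\ge0$ satisfying
\begin{equation}\label{eqn:transship}
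\sum_{\alpha'\ne\alpha}(g_{\alpha\alpha'}-g_{\alpha'\alpha})=D_\alpha\quad\text{for all }\alpha,
\end{equation}
together with the conditions $\eps^2\sum_{\alpha'}g_{\alpha\alpha'}\le w_\alpha$, which say that the diagonal is nonnegative. Up to an additive constant and a positive factor, the cost is
\[
\sum_{\alpha\ne\alpha'}g_{\alpha\alpha'}\big(|X_\alpha(t)-q_{\alpha'}|^2-|X_\alpha(t)-q_\alpha|^2\big).
\]
The subtracted term is $O(\eps^2)$. Let us first ignore the conditions on the diagonal. The extreme rays of the polyhedron of nonnegative solutions of \eqref{eqn:transship} are directed cycles, which have positive cost at $\eps=0$. By \eqref{eqn:potential}, the minimizers at $\eps=0$ are exactly the allocations. By \eqref{eqn:firstorder} and {\bf LP}, for small $\eps$ every minimizer at $t_q$ is the allocation of a flow optimal at $t_q$. Allocations are bounded and $w_\alpha\ge1$, so these minimizers satisfy the ignored conditions. They are therefore exactly the optimal plans, and Corollary~\ref{cor:criterion} gives the bound on $\kappa$.

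It remains to check handedness. Two rays from a common point have zero angular velocity, so we need only consider the pairs $(e_*,\alpha)$ in $\mu$, for $s>\frac12$. We have
\[
x_{e_*}-x_\alpha=\eps\eta_{e_*}+s(p^\eps_{e_*}-p^\eps_\alpha),
\]
so the angular velocity has the sign of $\eta_{e_*}\wedge(p_{e_*}^\eps-p_\alpha^\eps)$. The line through the centers of the two ends of $e_*$ contains $p^\eps_{e_*}$ and is parallel to $\eta_{e_*}$. By our choice of enclosing face, all remaining points $p_\alpha$ lie strictly on one side of it, and so do the $p^\eps_\alpha$ for small $\eps$. The nonzero angular velocities thus have a common sign, which we make negative by reflecting both roots if necessary.
\end{proof}

\subsection{Proofs of the lower bounds}

The following network is the counting gadget of Disser and Skutella \cite[Section 3.1]{DS}, closed by a return arc. We include the short computation, and check that it is planar.

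\begin{lemma}\label{lem:counter}
For each $n\ge1$ there is a planar network with $2n+2$ vertices and $4n+2$ arcs, in which only one cost depends on $t$, and whose value has $2^n+1$ affine pieces.
\end{lemma}

\begin{proof}
Let $G_0$ be a single arc $v_0^+\to v_0^-$, of capacity $1$ and cost $0$. For $k\ge1$ put $h=2^{k-1}$, and obtain $G_k$ from $G_{k-1}$ by adding two vertices $v_k^\pm$ and four arcs of capacity $h$:
\[
v_k^+\to v_{k-1}^+,\ \ v_{k-1}^-\to v_k^-\ \text{ of cost }0;\qquad
v_k^+\to v_{k-1}^-,\ \ v_{k-1}^+\to v_k^-\ \text{ of cost }h-\tfrac12 .
\]
Let $Q_k(j)$ be the least cost of sending $j\in[0,2^k]$ units from $v_k^+$ to $v_k^-$ in $G_k$. We claim that $Q_k$ is the piecewise affine function interpolating $j(j-1)/2$ at the integers. This is clear for $k=0$.

If $j'$ units pass through $G_{k-1}$, the two new arcs of cost $0$ carry $j+j'$ units in total, and the other two carry $j-j'$. The feasible values are therefore $0\le j'\le\min(j,2h-j)$, at a least cost of $Q_{k-1}(j')+(h-\frac12)(j-j')$. The slopes of $Q_{k-1}$ are at most $h-1$, so the largest $j'$ is best. Thus $Q_k(j)=Q_{k-1}(j)$ for $j\le h$, and
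\[
Q_k(j)=Q_{k-1}(2h-j)+(2h-1)(j-h)\qquad\text{for }j\ge h .
\]
At integers the last expression equals $j(j-1)/2$, which proves the claim.

Add to $G_n$ an arc $v_n^-\to v_n^+$ of capacity $2^n$ and cost $-t$, and take all $\beta_v=0$. The value is $\min_j(Q_n(j)-tj)$, which has one piece for each $j=0,\dots,2^n$. Finally, place $v_k^\pm$ at $\pm(k+1)\ii^k\in\mathbb C$. The arcs of $G_n$, drawn straight, form a zigzag in each quadrant and one segment through the origin. They do not cross, and the return arc can be drawn in the outer face.
\end{proof}

Theorem~\ref{thm:exp}(ii) follows from Lemma~\ref{lem:counter} and Proposition~\ref{prop:realize}(a).

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
By \cite[Theorem 1]{GR}, there are planar directed acyclic graphs with $n$ vertices and affine arc lengths, in which the length of a shortest path between two given vertices has $n^{\Omega(\log n)}$ affine pieces. Take all capacities equal to $1$, and send one unit of flow between these vertices. Every flow is a convex combination of paths, so the value is the length of a shortest path. Since $|E|\le3n$, Proposition~\ref{prop:realize}(b) gives the result.
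\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(i)]
Consider transport problems with at most $k$ atoms in total, whose costs are polynomials in $l$ of degree at most two. Let $T(k)$ be the least number such that every such problem has a set of at most $T(k)$ plans containing an optimal plan for every $l$. Clearly $T(3)=1$. The lower envelope of $L$ polynomials of degree at most two has at most $2L-1$ pieces \cite{SA}. Hence optimal plans can be chosen as a step function with at most $2T(k)$ steps.

Let $k\ge4$. A vertex of the polytope of plans is supported on a spanning tree of the complete bipartite graph on the atoms. Removing a centroid $v$ of this tree leaves components of size at most $k/2$. These can be grouped into two sets $A$ and $B$, each of size at most $2k/3$. The plan is then the sum of a plan on $A\cup\{v\}$ and a plan on $B\cup\{v\}$. The share of the mass of $v$ in each part is determined by $(v,A,B)$, since each part must balance.

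There are at most $k2^k$ triples $(v,A,B)$. For each one with nonnegative shares, add the step functions of optimal plans of the two smaller problems. This gives at most $4T(\lfloor2k/3\rfloor+1)$ plans for the original problem. At every $l$, one of the plans obtained from one of the triples is optimal. Therefore
\[
T(k)\le k2^{k+2}\,T(\lfloor2k/3\rfloor+1),
\]
and so $\log T(k)=O(k)$.

For polygonal roots, the costs on each slab are quadratic in $l$. We obtain a barycenter with at most $4N\cdot2T(2N)\cdot N^2$ arcs.
\end{proof}

\begin{remark}
For equal masses we do not know where the truth lies between $N^{c\log N}$ and $2^{CN}$. The same gap appears in \cite{HY} for plane projections of the Birkhoff polytope.
\end{remark}

\section{Twist and handedness}\label{sec:twist}

Throughout this section $d=2$.

\begin{theorem}\label{thm:twist}
Let $\mu$ be a left-handed and $\nu$ a right-handed regular root, with $K$ slabs. Suppose that on each slab the masses $a_i$ and $b_j$ have a common denominator at most $M$. Then
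\[
\kappa(\mu,\nu)\le M^2\big(2\Tw(\nu)-2\Tw(\mu)+K\big).
\]
In particular, if the roots are polygonal with at most $N$ segments, then $\kappa(\mu,\nu)\le12NM^2$.
\end{theorem}

\begin{remark}
If all segments of each root have the same mass per unit depth, we can take $M=N^2$. Polygonal roots of this kind with opposite handedness therefore satisfy $\kappa\le12N^5$, in contrast with Theorem~\ref{thm:equal}. Theorem~\ref{thm:exp}(ii) shows that the dependence on $M$ cannot be removed.
\end{remark}

The key tool in the proof is the following angle. Let $x_1,\dots,x_n$ be distinct points of $\mathbb C$, let $y_1,\dots,y_n$ be distinct as well, and give them equal masses. For an optimal matching $\sigma$, put
\[
\Phi(\sigma)=\sum_{i<i'}\Arg\frac{y_{\sigma(i)}-y_{\sigma(i')}}{x_i-x_{i'}} .
\]
By \eqref{eqn:mono}, each term lies in $[-\pi/2,\pi/2]$, so that
\begin{equation}\label{eqn:Phibound}
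|\Phi|\le\frac\pi2\binom n2 .
\end{equation}
Suppose now that the points move, and let $W$ be the total angle turned by all pairs of the $y_j$, minus the total angle turned by all pairs of the $x_i$. As long as $\sigma$ stays optimal,
\begin{equation}\label{eqn:Phidot}
\dot\Phi=\dot W,
\end{equation}
whatever $\sigma$ is. Since $\Phi$ is bounded, winding must be compensated by jumps. We will show that, for opposite handedness, all the jumps have the same sign.

\subsection{Exchanging a single cycle}

In this subsection we assume that at least one of the two configurations has no three collinear points. Let $\sigma$ and $\tau$ be optimal matchings that differ by one cycle, of length $k\ge2$. Relabel so that $\sigma$ is the identity, $\tau(i)=i+1$ modulo $k$ for $i\le k$, and $\tau(i)=i$ for $i>k$.

By duality, there is a convex function $\varphi$ on $\R^2$ such that the graph $\Gamma$ of $\partial\varphi$ contains all pairs of both matchings. The set $\Gamma$ is monotone, and its sections in each variable are convex. It therefore contains the closed polygon
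\begin{equation}\label{eqn:polygon}
(x_1,y_1)\to(x_1,y_2)\to(x_2,y_2)\to\dots\to(x_k,y_k)\to(x_k,y_1)\to(x_1,y_1).
\end{equation}
This polygon is simple. Indeed, two sides of the same type are disjoint. The sides $\{x_i\}\times[y_i,y_{i+1}]$ and $[x_j,x_{j+1}]\times\{y_{j+1}\}$ can meet only at $(x_i,y_{j+1})$. If $i\notin\{j,j+1\}$, this would require three collinear points in both configurations.

By the theorems of Minty and Moreau (see \cite[Chapter 12]{RW}), the map $(x,y)\mapsto x+y$ is a bijection from $\Gamma$ onto $\R^2$. Its inverse $z\mapsto(X(z),Y(z))$ is Lipschitz, and both $X$ and $Y=id-X$ are gradients of convex functions. Thus $H=DX$ is symmetric with $0\le H\le I$ almost everywhere. The image $P$ of \eqref{eqn:polygon} under $x+y$ is a simple closed polygon in the plane. Let $\Omega$ be its interior, and let $o=1$ or $-1$ according as $P$ runs counterclockwise or clockwise.

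\begin{lemma}\label{lem:index}
Let $m$ be the number of $i>k$ with $x_i+y_i\in\Omega$. Then
\[
\Phi(\tau)-\Phi(\sigma)=o\,\pi\,(k-1+2m).
\]
\end{lemma}

\begin{proof}
We move $n$ particles $(x,y)$ inside $\Gamma$, in two stages. First, keeping $x=x_i$ fixed, slide $y$ from $y_{\sigma(i)}$ to $y_{\tau(i)}$. Then, keeping $y=y_j$ fixed, slide $x$ from $x_{\tau^{-1}(j)}$ to $x_{\sigma^{-1}(j)}$. Let $\Theta$ be the total angle turned by all pairs of the points $z=x+y$.

Write $\Delta$ for the difference between two particles. In the first stage, $\Delta x$ is constant and $\operatorname{Re}(\Delta z/\Delta x)\ge1$ by monotonicity. So the angle turned by $\Delta z$ is the change of $\Arg(\Delta z/\Delta x)$. Similarly, in the second stage it is the change of $\Arg(\Delta z/\Delta y)$. At $\sigma$ and at $\tau$ we have
\[
\Arg\frac{\Delta y}{\Delta x}=\Arg\frac{\Delta z}{\Delta x}-\Arg\frac{\Delta z}{\Delta y}.
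\]
Summing over pairs gives $\Theta=\Phi(\tau)-\Phi(\sigma)$.

On the other hand, $k$ particles advance along $P$ without colliding, each to the initial position of the next. The others stay fixed, off $P$. Together the moving particles traverse $P$ once, so they turn by $2\pi o$ around each fixed particle in $\Omega$, and by $0$ around each of the other fixed particles. The total angle among the moving particles is a homotopy invariant of a loop of unordered configurations. We may thus compute it after an isotopy taking $P$ to a circle, on which the motion is homotopic to a rotation by $2\pi o/k$. This gives $\binom k2\,2\pi o/k=o\pi(k-1)$.
\end{proof}

The next lemma shows that handedness determines the orientation of an exchange.

\begin{lemma}\label{lem:sign}
Give the points velocities such that every pair of the $x_i$ has negative angular velocity and every pair of the $y_j$ has positive angular velocity. Then the gain $f=\sum_{i\le k}\langle x_i,y_{i+1}-y_i\rangle$ from replacing $\sigma$ by $\tau$ satisfies $o\dot f<0$.
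\end{lemma}

\begin{proof}
Write $\dot y_j=\ii A_j$ and $\dot x_i=-\ii B_i$. The hypothesis says that
\[
\langle A_j-A_{j'},y_j-y_{j'}\rangle>0\quad\text{and}\quad\langle B_i-B_{i'},x_i-x_{i'}\rangle>0
\]
for distinct indices. Choose $c>0$ so small that the first inequalities also hold for $A_j'=A_j-cy_j$. For small $\theta>0$, the map $y_j\mapsto y_j-2\theta A_j'$ is $1$-Lipschitz. By Kirszbraun's theorem it has a $1$-Lipschitz extension $L$ to the plane. Then $A=c\,id+(id-L)/(2\theta)$ is a Lipschitz map with $A(y_j)=A_j$, and $A-c\,id$ is monotone. Extend the $B_i$ to a map $B$ in the same way.

Since $\langle\ii u,v\rangle=u\wedge v$, and one of $X,Y$ is constant on each side of $P$,
\begin{align*}
-\dot f&=\sum_{i\le k}A_{i+1}\wedge(x_{i+1}-x_i)+\sum_{i\le k}B_i\wedge(y_{i+1}-y_i)\\
&=\oint_PA(Y)\wedge dX+\oint_PB(X)\wedge dY .
\end{align*}
Let $A^\delta$ be a mollification of $A$, so that the symmetric part of $DA^\delta$ is at least $cI$. Stokes' theorem for Lipschitz maps gives
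\[
o\oint_PA^\delta(Y)\wedge dX=\int_\Omega\tr\big(DA^\delta(Y)\,(I-H)\adj H\big)\,dz .
\]
If $h_1,h_2\in[0,1]$ are the eigenvalues of $H$, then $(I-H)\adj H$ is symmetric, with eigenvalues $(1-h_1)h_2\ge0$ and $(1-h_2)h_1\ge0$. Letting $\delta\to0$, we obtain
\[
o\oint_PA(Y)\wedge dX\ge c\int_\Omega\big[(1-h_1)h_2+(1-h_2)h_1\big]\,dz .
\]
If the last integral vanished, we would have $DX=\chi I$ in $\Omega$, with $\chi\in\{0,1\}$ almost everywhere. Equality of mixed distributional derivatives then forces $\chi$ to be constant. So $X$ or $Y$ would be constant on $P$, which is false. The term involving $A$ therefore has the sign of $o$. By symmetry, so does the term involving $B$.
\end{proof}

\subsection{Counting the exchanges}

\begin{lemma}\label{lem:count}
Let $x_i(l)$ and $y_j(l)$, $1\le i,j\le n$, be polynomial curves on a compact interval $J$. Suppose that at each level the points of each family are distinct, the angular velocities have the strict signs in Lemma~\ref{lem:sign}, and one of the families has no three collinear points. Then there is a step function $\sigma_l$ of optimal matchings for which the number of indices changing partner, summed over all jumps, is at most
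\[
2W/\pi+n(n-1),
\]
where $W$ is the relative angle accumulated over $J$.
\end{lemma}

\begin{proof}
The values of the matchings are polynomials, so a step function of optimal matchings exists. Suppose that it jumps from $\sigma$ to $\tau$ at $l_0$. Decompose their difference into disjoint cycles, and let $f$ be the gain from exchanging one of them. Optimality of $\sigma$ gives $f\le0$ just before $l_0$, and optimality of $\tau$ gives $f\ge0$ just after. Hence $f(l_0)=0$ and $\dot f(l_0)\ge0$.

We can therefore pass from $\sigma$ to $\tau$ one cycle at a time, through matchings optimal at $l_0$. By Lemma~\ref{lem:sign}, each exchange has $o=-1$. By Lemma~\ref{lem:index}, an exchange of length $k$ lowers $\Phi$ by at least $\pi(k-1)\ge\pi k/2$. Summing over all exchanges, and using \eqref{eqn:Phibound} and \eqref{eqn:Phidot}, we get $\frac\pi2\sum k\le W+\pi\binom n2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twist}]
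We may assume that the twists are finite. Fix a slab $I$, let $n\le M$ be a common denominator of its masses, and put $\Delta_I=\Tw_I(\nu)-\Tw_I(\mu)\ge0$. We will find a step function of optimal plans on $I$ with at most $n^2(2\Delta_I+1)$ arcs. Summing over the slabs then proves the first assertion.

Let $J\subset I$ be a compact interval and let $\eps>0$. Replace $x_i$ by the $na_i$ curves
\[
e^{-\ii\eps l}(x_i(l)+\delta q),\qquad q=1,\dots,na_i,
\]
and $y_j$ by the $nb_j$ curves $e^{\ii\eps l}(y_j(l)+\delta q)$, $q=1,\dots,nb_j$. For $\delta>0$ small compared with $\eps$, we obtain two families of $n$ distinct points whose angular velocities have the required strict signs on $J$. These conditions are open in $C^1(J)$. Approximate the curves in $C^1(J)$ by polynomials, chosen so that no three points of a family are collinear identically in $l$. Each family then has collinear triples at only finitely many levels. After a small shift of the parameter in one family, these two finite sets are disjoint, and Lemma~\ref{lem:count} applies.

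Perform this construction along a sequence in which $J$ exhausts $I$, $\eps\to0$, and the other perturbations tend to zero sufficiently fast. Pairs coming from the same limb make a vanishing contribution to $W$, so $W\to\pi n^2\Delta_I$. Each matching induces a plan with entries in $\frac1n\mathbb Z$, and there are finitely many such plans. An entry of the induced plan can pass from zero to a positive value only when an index changes partner. So both the number of jumps and the number of such passages are at most
\[
2n^2\Delta_I+n(n-1)+o(1).
\]

Along a subsequence, the induced plans converge, at all but finitely many levels, to a step function $\gamma_l$ on $I$. Every vertex of the polytope of plans has entries in $\frac1n\mathbb Z$, and so is induced by a matching. Comparing with these matchings and passing to the limit shows that $\gamma_l$ is optimal. The number of passages from zero to a positive value does not increase in the limit, as one sees by sampling one level in each step of $\gamma_l$. At most $n$ entries are positive in the first step. The number of arcs is thus at most $n+2n^2\Delta_I+n(n-1)$, as claimed.

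For polygonal roots, the difference of two limbs is affine on each slab, and so turns by at most $\pi$. Hence $|\Tw(\mu)|$ and $|\Tw(\nu)|$ are at most $K/2$, and $\kappa\le3KM^2\le12NM^2$.
\end{proof}

\begin{example}
The coefficient $2M^2$ is sharp. On one slab, let $\mu$ consist of $n$ vertical limbs of equal mass in a vertical plane. Let the $n$ limbs of $\nu$, also of equal mass, rotate rigidly, with no two of their differences parallel. The optimal matching sorts the projections of the $y_j$ onto the line containing the $x_i$. Each pair is exchanged twice per turn, and each exchange starts two arcs. By Lemma~\ref{lem:arcs}, every further turn adds $2n(n-1)$ components. It also adds $(n-1)/n$ to $\Tw(\nu)$, and here $M=n$.
\end{example}

We end with a converse, which needs no assumption on handedness.

\begin{proposition}\label{prop:lower}
Let $\mu$ and $\nu$ be regular roots with a unique barycenter, whose layers on some slab are uniform on $n\ge2$ points. For every compact interval $J$ in this slab,
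\[
\kappa(\mu,\nu)\ge n\Big(|\Tw_J(\nu)-\Tw_J(\mu)|-\frac32\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $\kappa$ is finite. By Lemma~\ref{lem:arcs}, each $E_{ij}$ is then a finite union of intervals, so $\Sigma_l$ is a step function. Uniqueness of the barycenter implies that the optimal plan is unique at almost every level. Hence, on each step, $\Sigma_l$ is the graph of an optimal matching.

A jump at which $k$ indices change partner starts $k$ new components of the sets $E_{ij}$. It affects at most $k(n-1)$ terms of $\Phi$, each by at most $\pi$. Summing over the jumps in $J$, and using \eqref{eqn:Phibound} and \eqref{eqn:Phidot}, we find
\[
\pi n^2|\Tw_J(\nu)-\Tw_J(\mu)|=|W|\le\pi\binom n2+\pi(n-1)\sum k .
\]
Therefore $\sum k\ge n|\Tw_J(\nu)-\Tw_J(\mu)|-n/2$. At most $n$ of the new components reach the end of the slab. The others are compact, and Lemma~\ref{lem:arcs} completes the proof.
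\end{proof}

\end{document}
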